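# X-REP: Constrained Maximum Entropy Inverse Reinforcement Learning Beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) fits a reward function to observed behavior. We study maximum entropy IRL under hard combinatorial constraints, where the learner relies on a combinatorial solver. The guarantee of X-MEN (Ding and Xue, 2022) gives a likelihood error of order $N^{-1/2}$ after $N$ trajectories are requested from the solver. With $d$ features, no method that only draws independent samples from the model can beat $d/N$ in the worst case. We propose XOR Replicated Maximum Entropy IRL (X-REP), which hashes many copies of a trajectory jointly and lets the solver propose a correction to the gradient. After a polynomial burn-in, X-REP has error $\tilde O(d^2/N^2)$, with every copy counted in $N$. It needs no strong convexity, and the feature variance and the distance to the optimum enter only through logarithms. We also prove that every learner that accesses the constraints through the solver needs $\Omega(d/\sqrt\varepsilon)$ trajectories to reach error $\varepsilon$. The leading term of our bound is therefore optimal up to one logarithmic factor.

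## 1 INTRODUCTION

Maximum entropy IRL (Ziebart et al., 2008) explains demonstrations by a distribution that favors trajectories of high reward. Many tasks also impose rules on whole trajectories, such as visiting landmarks in a given order. These rules can make inference #P-hard, so learning needs the help of a combinatorial solver.

X-MEN (Ding and Xue, 2022) uses the solver to draw approximate samples through random XOR constraints, and feeds them to stochastic gradient descent. With $K$ iterations, step size $\eta$, batch sizes $M_1,M_2$ and sampling factor $\delta\le\sqrt2$, its main theorem bounds the expected error by

$$
\frac{\delta^2R^2}{2\eta K}+\frac{\eta\sigma_1^2}{\delta^2M_1}+\frac{\eta\sigma_2^2}{\delta^2M_2}.
$$

Here $R$ is the initial distance to the optimum, and $\sigma_1^2,\sigma_2^2$ bound the feature variance under the data and the model. This bound falls below $\varepsilon$ only after $KM_2=\Omega(\sigma_2^2R^2/\varepsilon^2)$ trajectories.

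Better use of the samples gives a $1/\varepsilon$ dependence on well-conditioned problems (Geyer and Thompson, 1992; Glaser et al., 2024). Sampling cannot go further, since even a perfect sampler must be called $\Omega(d/\varepsilon)$ times. A solver, however, can do more than sample.

We propose **X**OR **REP**licated Maximum Entropy IRL (X-REP), which ***reaches error $\varepsilon$ with $\tilde O(d/\sqrt\varepsilon+d^4)$ trajectories, whatever the conditioning of the problem***. Our contributions are:

- We give a gradient estimator whose relative error is at most $\eta$ in all directions simultaneously, at leading cost $\tilde O(d/\eta)$.
- We show that a single high-accuracy call to this estimator, together with cheaper calls, suffices to maximize the likelihood.
- We prove an $\Omega(d/\sqrt\varepsilon)$ lower bound that allows arbitrary adaptive solver queries.

## 2 INVERSE REINFORCEMENT LEARNING

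### 2.1 The Constrained Maximum Entropy Model

Let $D(\tau)$ be the probability of the state transitions along a trajectory $\tau$. Let $\Omega\subseteq\{0,1\}^n$ be the nonempty set of trajectories that satisfy the constraints and have $D(\tau)>0$. The reward is $\theta\cdot f(\tau)$, with $f(\tau)\in\mathbb R^d$. Write $\mu$ for the average feature vector of the demonstrations and $X(\tau)=f(\tau)-\mu$. The model and its negative log likelihood, up to a constant, are

$$
P_\theta(\tau)=\frac{D(\tau)e^{\theta\cdot X(\tau)}}{Z_\theta}\quad(\tau\in\Omega),\qquad L(\theta)=\log Z_\theta .
$$

Thus $L$ is convex, $\nabla L(\theta)=\mathbb E_{P_\theta}X$, and every $P_\theta$ generates only valid trajectories. Sums without an index run over $\tau\in\Omega$.

Let $\Theta$ be the Euclidean ball of known radius $R$ around $\theta_0$. Let $\theta^*$ minimize $L$ on $\Theta$, and put $OPT=L(\theta^*)$. We assume a known $B\ge2$ with

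$$
R\,\mathbb E_{P_\theta}\|X\|\le B\qquad(\theta\in\Theta).
$$

In the setting of Ding and Xue, $\Theta$ contains the global minimizer and $L$ is $\sigma_2^2$-smooth, so $B=2+\sigma_2R+2\sigma_2^2R^2$ works. For the algorithm and its analysis we rescale the features so that $R=1$.

### 2.2 Solver Queries and Their Cost

The learner can evaluate $D$ and $f$, but accesses $\Omega$ only through the solver. We call a function *explicit* if the learner has a formula for it that does not involve the constraints.

A **query of width $m$** is an explicit function $F(u,\tau_1,\dots,\tau_m)\ge0$, where $u$ is an optional string of auxiliary bits. The solver returns $u$ and $\tau_1,\dots,\tau_m\in\Omega$ that attain at least half the maximum of $F$. This is a MAP query of the kind used by Ermon et al. (2013a), and it reduces to NP queries by bisection on $\log F$.

The **cost** $N$ of a learner is the sum of the widths of its queries. It counts every trajectory requested, and it also bounds the number of solver calls. The queries of X-MEN have width one. We treat real arithmetic as exact.

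## 3 XOR REPLICATED MAXIMUM ENTROPY IRL

All queries of X-REP have the same form. Encode $x=(u,\tau_1,\dots,\tau_m)$ with $s$ bits. Draw a uniform binary Toeplitz matrix $H$ with $s+2$ rows, a uniform bit vector $b$, and a uniform $\omega\in(0,1)$. Reading the XOR values $Hx\oplus b$ as an integer, define

$$
h(x)=2^{-(s+2)}\big(\mathrm{int}(Hx\oplus b)+\omega\big).
$$

For an explicit weight $W\ge0$, the operation XOR-Max$(W)$ submits $F=W/h$. It returns the solver's answer $\hat x$ and the value $\hat Z=F(\hat x)$.

The value $\hat Z$ is typically within a constant factor of the total weight. Applying this to a product of $m$ copies and taking an $m$-th root gives relative error $O(1/m)$, as in Stockmeyer (1983). We use the following form, proved in Appendix A. For an explicit $\chi:\Omega\to\mathbb R$ and $0<\eta\le1$, the procedure Count$(\chi,\eta)$ costs $O(\eta^{-1}\log(2/\gamma))$ and, with probability at least $1-\gamma$, satisfies

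$$
\Big|\mathrm{Count}(\chi,\eta)-\sum\chi\Big|\le\eta\sum|\chi|. \tag{1}
$$

Applying (1) to each coordinate of a gradient controls only those coordinates, and the errors can add up in other directions. Our first theorem controls all directions at essentially the same leading cost. Throughout, $\varepsilon,\gamma\in(0,1/2]$ and $\ell=\log\frac{dB}{\varepsilon\gamma}$.

**Theorem 1.** *Let $\nu:\Omega\to\mathbb R$ be explicit with $\sum|\nu|\,\|X\|\le4B$, and let $\varepsilon\le\eta\le1$. There is a procedure $\mathrm{Moment}(\nu,\eta)$ of cost*

$$
O\Big(\frac d\eta\log\frac d{\eta\gamma}+d^3\ell^3\Big)
$$

*whose output $g$ satisfies, with probability at least $1-\gamma$,*

$$
\Big|v\cdot\Big(g-\sum\nu X\Big)\Big|\le\eta\Big(\sum|\nu|\,|v\cdot X|+\varepsilon\Big)\qquad\text{for all }\|v\|\le2. \tag{2}
$$

The idea is as follows. Suppose $\hat y$ is our estimate of the mean $y$ of a bounded vector $Y(\tau)$. Give an auxiliary vector $u$ a Gaussian weight, and give each of $m$ trajectories the extra factor $1+(\lambda/m)\,u\cdot(Y-\hat y)$. Summing over the trajectories tilts the Gaussian by about $e^{\lambda u\cdot(y-\hat y)}$. The returned $u$ then resembles $\lambda(y-\hat y)$ plus standard Gaussian noise, so one query corrects all coordinates.

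The difficulty is that weights must be nonnegative. Clipping the factors creates a bias, which is raised to the power $m$ and can attract the solver to bad vectors $u$. We exclude these vectors with a reference sample of size comparable to $m$. Appendix A gives the procedure and its proof.

To optimize with these estimates, we use a cutting-plane method.

**Theorem 2** (Vaidya, 1996). *For $0<\alpha\le1/2$, there is a deterministic method that uses $\mathrm{poly}(d,\log(1/\alpha))$ arithmetic operations and proposes at most $K=O(d\log(d/\alpha))$ points $\theta_k$, with the following property. If each point is answered by an arbitrary nonzero vector $g_k$, then $\{\theta\in\Theta:g_k\cdot(\theta-\theta_k)\le0\text{ for all }k\}$ contains no ball of radius $\alpha$.*

Suppose the answers at points of $\Theta$ have norm at most $18B$. Then $O(d\ell)$ steps yield points $\theta_k\in\Theta$ and a probability vector $\xi$ such that

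$$
\sum_k\xi_k\,g_k\cdot(\theta_k-\theta)\le\varepsilon\qquad\text{for all }\theta\in\Theta. \tag{3}
$$

This is an accuracy certificate in the sense of Nemirovski et al. (2010). We call the resulting procedure Cut, and derive (3) in Appendix B.

**Algorithm 1: X-REP.** Input: $\Theta,B,\varepsilon,\gamma,D,f$ and the demonstrations.

1. Divide $\varepsilon$ by a large absolute constant, and set $\eta=\varepsilon^{1/3}$.
2. Whenever Cut proposes $\theta_k\in\Theta$, form the explicit weight
$$q_k=De^{\theta_k\cdot X}\big/\mathrm{Count}(De^{\theta_k\cdot X},\eta/2).$$
3. Run Cut with answers $g_k=\mathrm{Moment}(q_k,\eta)$. Set $\nu=\sum_k\xi_kq_k$.
4. Compute $\bar g=\mathrm{Moment}(\nu,\sqrt\varepsilon)$.
5. Run Cut afresh with answers $g_k=\bar g+\mathrm{Moment}(q_k-\nu,\eta)$.
6. Return $\bar\theta=\sum_k\xi_k\theta_k$ from the second run.

Step 4 is given failure probability $\gamma/2$, and the other calls share the remaining $\gamma/2$ equally. If a failed estimate makes a later step impossible, the algorithm returns $\theta_0$.

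### 3.1 Convergence to the Global Optimum

**Theorem 3 (main).** *With probability at least $1-\gamma$, X-REP returns $\bar\theta\in\Theta$ with $L(\bar\theta)-OPT\le\varepsilon$. Its cost is*

$$
N=O\Big(\frac d{\sqrt\varepsilon}\log\frac d{\varepsilon\gamma}+d^4\log^6\frac{dB}{\varepsilon\gamma}\Big),
$$

*where the hidden constant is absolute.*

The error on $\Theta$ never exceeds $2B$. Choosing $\gamma=\varepsilon/B$ therefore gives $\mathbb E[L(\bar\theta)]-OPT=\tilde O(d^2/N^2)$ once $N$ exceeds the burn-in term.

The gain persists if queries are charged by their length. Toeplitz products have circuits of near-linear size. Hence, when $D$ and $f$ have polynomial-size formulas, the total length of the queries and the work outside the solver are $\varepsilon^{-1/2}\,\mathrm{poly}(n,d,\ell)$.

The obstacle in proving Theorem 3 is that Cut asks for about $d$ gradients. Computing each to accuracy $\sqrt\varepsilon$ would cost about $d^2/\sqrt\varepsilon$. The usual remedy is to reuse one accurate gradient from a nearly optimal parameter. However, such a parameter can give small probability to trajectories with enormous features, and these dominate the error in (2). We use the mixture $\nu$ supplied by the certificate instead. Inequality (3) bounds its divergence to every good model at once, which controls these trajectories.

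Our last theorem shows that the leading term is nearly optimal and that sampling cannot attain it.

**Theorem 4.** *There is an absolute $c>0$ such that the following holds for all $d\ge1$ and $\varepsilon\le10^{-4}$. Suppose a learner reaches error $\varepsilon$ with probability at least $3/4$ on all instances with deterministic dynamics, $\|f\|\le1$, $\theta_0=0$, and a global minimizer of norm at most $R=\sqrt d$.*

*(a) If it uses solver queries of total width at most $N$, then $N\ge cd/\sqrt\varepsilon$. This holds even for an exact solver and arbitrary objectives $F$.*

*(b) If it instead observes the features of at most $N$ exact samples from adaptively chosen models $P_\theta$, then $N\ge cd/\varepsilon$.*

Part (b) is the familiar parametric barrier, included for comparison.

## 4 RELATED WORK

The closest work is X-MEN (Ding and Xue, 2022), which builds on XOR sampling (Ermon et al., 2013b) and XOR-CD (Ding et al., 2021). Its analysis transfers a multiplicative sampling guarantee to the gradient. That step needs more than the sampling guarantee, because the gradient is a difference that vanishes at the optimum. We compare with its bound as stated and do not use it.

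Sample-based likelihood maximization goes back at least to Geyer and Thompson (1992). Glaser et al. (2024) obtain parametric rates for contrastive divergence, with constants that depend on strong convexity. Gladin et al. (2022, 2023) study cutting planes with minibatch gradients and certificates with inexact oracles. Singh and Vishnoi (2014) reduce maximum entropy computation to exact or approximate counting in polynomial time, and Straszak and Vishnoi (2019) bound the radius that is needed. Schlaginhaufen and Kamgarpour (2026) prove fast IRL rates in the number of demonstrations, which is a different resource from ours.

Several of our tools are borrowed. XOR-Max is a form of priority sampling (Duffield et al., 2007), analyzed by the isolation argument of Valiant and Vazirani (1986). Powering is due to Stockmeyer (1983) and also appears in Ermon et al. (2013a). On a fixed well-conditioned instance, powering and gradient descent would already give the exponent $1/2$. Our contribution is a bound that holds uniformly over instances, with optimal leading dependence on $d$, and the matching lower bound.

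Replicas that share an auxiliary variable are used for marginal MAP by Doucet et al. (2002) and Xue et al. (2016). Probing a mean along random directions with clipping follows the quantum estimator of Cornelissen et al. (2022), whose guarantee our Lemma 3 resembles. We also use Gaussian smoothing as in Catoni and Giulini (2017), the $\ell_1$ Lewis position (Lewis, 1978; Talagrand, 1990; Cohen and Peng, 2015), and a control variate in the spirit of Johnson and Zhang (2013).

## 5 CONCLUSION

At high accuracy, constrained maximum entropy IRL requires $\tilde\Theta(d/\sqrt\varepsilon)$ trajectories from a solver, and X-REP attains this bound. The result concerns oracle complexity, and we report no experiments. A practical solver may find one wide query harder than many narrow ones, and the burn-in term dominates at moderate accuracy. Reducing that term and removing the remaining logarithm are open problems.

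# Appendix

## A Proof of Theorem 1

We first prove three lemmas. Below, $G$ is a standard Gaussian vector in $\mathbb R^d$ with density $\varphi$. For $\|y\|\le1$ and $t\ge1$, we have $\Pr(|y\cdot G|>t)\le2e^{-t^2/2}$ and $\mathbb E(|y\cdot G|-t)_+\le e^{-t^2/2}$. We also use two classical facts.

- (Maurey, 1991.) For a closed set $T$ of positive measure, $\mathbb E\,e^{\mathrm{dist}(G,T)^2/4}\le1/\Pr(G\in T)$.
- (Anderson, 1955.) If $0\prec A\preceq A'$, every symmetric convex set has at least as much mass under $\mathcal N(0,A)$ as under $\mathcal N(0,A')$.

### A.1 Hashing

**Lemma 1.** *Let $W$ have total weight $Z>0$ on the solver's domain. The output of XOR-Max$(W)$ satisfies:*

1. $\Pr(\hat Z<Z/(2r))\le2/r$ *for* $r\ge1$;
2. $\Pr(\hat x\in S,\ \hat Z\ge z)\le W(S)/z$ *for every set $S$ and $z>0$;*
3. $\Pr(\hat x=x)\ge W(x)/(16Z)$ *for every $x$.*

*Proof.* Put $p=W/Z$. Each $h(x)$ is uniform on $(0,1)$. Pairwise independence of the XOR values gives $\Pr(h(x')\le a\mid h(x))\le a+2^{-(s+2)}$ for $x'\ne x$.

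For part 1, it suffices that some $x$ has $h(x)\le rp(x)$. This is certain if some $p(x)\ge1/r$. Otherwise, the number of such $x$ has mean $r$ and second moment at most $r+r(r+1/4)$, and Chebyshev's inequality applies.

Part 2 is a union bound over the events $h(x)\le W(x)/z$.

For part 3, condition on $h(x)\le p(x)/4$. With conditional probability at least $1-1/2-1/4$, every other $x'$ has $h(x')>p(x')/2$. Then $F(x)\ge4Z$ and all other values are below $2Z$, so the solver must return $x$. ∎

To obtain (1) for $\chi\ge0$, take $W=\prod_{i=1}^m\chi(\tau_i)$ with $m=\lceil2\eta^{-1}\log(8/\gamma)\rceil$, and output $\hat Z^{1/m}$. By parts 1 and 2, $\hat Z/(\sum\chi)^m\in[\gamma/8,2/\gamma]$ with probability at least $1-\gamma$, which implies (1). A zero sum is returned exactly. For general $\chi$, treat its positive and negative parts separately.

### A.2 Preconditioning

For $A\succ0$, write $|X|_A=\|A^{-1/2}X\|$ and $Y_A=A^{-1/2}X/|X|_A$. Terms with $X=0$ are omitted.

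**Lemma 2.** *Let $\nu\ge0$ be explicit with $\sum\nu\|X\|\le4B$, and let $\rho=\varepsilon/(2\sqrt d)$. There is a matrix $A_*\succ0$ such that*

$$
A_*=\rho^2I+\sum\nu\frac{XX^\top}{|X|_{A_*}},\qquad \sum\nu|X|_{A_*}\le d,\qquad \|A_*^{1/2}v\|\le\rho\|v\|+\sum\nu|v\cdot X| \tag{4}
$$

*for all $v$. At cost $O(d^3\ell^2)$, we can find $A$ with $A_*\preceq A\preceq16A_*$ with probability at least $1-\gamma$.*

*Proof.* Let $\Phi(A)=\rho^2I+\sum\nu XX^\top/|X|_A$. This map is continuous and monotone, and $\Phi(\kappa A)\preceq\sqrt\kappa\,\Phi(A)$ for $\kappa\ge1$. For $A_0=25B^2I$, we have $\Phi(A_0)\preceq(1+20B^2)I\preceq A_0$. The iterates from $A_0$ therefore decrease to a fixed point $A_*\succeq\rho^2I$.

Multiplying the fixed-point equation by $A_*^{-1}$ and taking traces gives the second claim in (4). Since $|v\cdot X|\le\|A_*^{1/2}v\|\,|X|_{A_*}$ and $\rho\|v\|\le\|A_*^{1/2}v\|$, the same equation gives

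$$
\|A_*^{1/2}v\|^2\le\|A_*^{1/2}v\|\Big(\rho\|v\|+\sum\nu|v\cdot X|\Big),
$$

which is the third claim.

Now suppose we know $A$ with $A_*\preceq A\preceq\kappa A_*$. Initially $A=A_0$ and $\kappa=25B^2/\rho^2$. Estimate the entries of $S=\sum\nu|X|_AY_AY_A^\top$ by Count with accuracy $1/(4d)$, obtaining a symmetric $\hat S$. By (1) and the triangle inequality for the Frobenius norm,

$$
\|\hat S-S\|_F\le\frac1{4d}\sum\nu|X|_A\le\frac14 .
$$

Hence $A'=\rho^2I+A^{1/2}(\hat S+I/4)A^{1/2}$ satisfies

$$
A_*\preceq\Phi(A)\preceq A'\preceq\Phi(A)+A/2\preceq(\sqrt\kappa+\kappa/2)A_*.
$$

The last factor is at most $\max\{16,3\kappa/4\}$, so $O(\ell)$ rounds suffice. Each round uses $O(d^2)$ counts of cost $O(d\ell)$. ∎

### A.3 Estimating the Mean of a Bounded Vector

**Lemma 3.** *Let $\pi$ be a distribution on $\Omega$ proportional to an explicit weight. Let $Y$ be explicit with $\|Y\|\le1$, and put $y=\mathbb E_\pi Y$. For integers $t\ge1$ and $J\ge0$, set*

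$$
\lambda_0=2t^3d^2,\qquad\bar\lambda=2^J\lambda_0,\qquad M=64t\bar\lambda .
$$

*Assume $t^2\ge C\log(M/\gamma)$ for a large absolute constant $C$. Let $\mathcal K$ be a fixed closed symmetric convex set, possibly unknown, with $\Pr(G\notin\mathcal K)\le3de^{-t^2/2}$. At cost $O(t\bar\lambda+t^5d^3)$, we can find $\hat y$ such that $\bar\lambda(y-\hat y)\in\mathcal K$ with probability at least $1-\gamma$.*

*Proof.* Scaling a weight by a constant does not change the solver's admissible answers, so we may write the queries in terms of $\pi$.

**Step 1: the reference sample.** Call XOR-Max$(\pi)$ with $M$ independent hashes, and let $Y_1,\dots,Y_M$ be the resulting values of $Y$. Define

$$
V=\{u:\|u\|\le t\sqrt d,\ |u\cdot Y_i|\le t\text{ for all }i\},
$$

$$
T=V\cap\mathcal K\cap\{u:\mathbb E_\pi(|u\cdot Y|-t)_+\le1/M\}.
$$

Both sets are closed, convex and symmetric. The learner knows $V$, while $T$ is used only in the analysis. For every reference sample, the Gaussian tail bounds and Markov's inequality give

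$$
\Pr(G\notin T)\le(3M+5d)e^{-t^2/2}\le\delta:=8Me^{-t^2/2}\le1/10.
$$

In particular, $T$ contains the unit ball. Otherwise it would lie in a slab of half-width one, whose Gaussian measure is below $0.7$.

**Step 2: vectors in $V$ have light tails.** We claim that, with probability at least $1-\gamma/4$,

$$
\mathbb E_\pi(|w\cdot Y|-2t)_+\le48t\|w\|^2/M\qquad\text{for all }w\in V. \tag{5}
$$

Let $p(u)=\pi(|u\cdot Y|>2t)$. By Lemma 1(3), a fixed $u$ lies in $2V$ with probability at most $e^{-Mp(u)/16}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\gamma/4$,

$$
\mathbb E_G\big[\mathbf 1\{G\in2V\}e^{Mp(G)/16}\big]\le4/\gamma .
$$

Fix such a reference sample and any $w\in V$. Restricting the integral to $w+V\subseteq2V$ gives

$$
4/\gamma\ge e^{-\|w\|^2/2}\,\mathbb E_G\big[\mathbf 1\{G\in V\}e^{-w\cdot G+Mp(w+G)/16}\big]\ge\tfrac12e^{-\|w\|^2/2+Mp(w)/32}.
$$

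The last step pairs $G$ with $-G$, applies the AM–GM inequality, and uses $p(w+G)+p(w-G)\ge p(w)$.

Thus $Mp(w)\le16\|w\|^2+32t^2$. Since $p(w)=0$ unless $\|w\|>2t$, we obtain $p(w)\le24\|w\|^2/M$. The same bound applies to $w/r\in V$ for $r\ge1$. The left side of (5) equals $2t\int_1^\infty p(w/r)\,dr$, so (5) follows. We condition on (5) from now on.

**Step 3: the procedure.** Apply Count with accuracy $1/(4\lambda_0)$ to the normalizer of $\pi$ and to each coordinate of the unnormalized mean of $Y$. With probability at least $1-\gamma/4$, their ratio $\hat y$ satisfies $\|y-\hat y\|\le1/\lambda_0$. This costs $O(t^5d^3)$.

Then run one round for each $\lambda=\lambda_0,2\lambda_0,\dots,\bar\lambda$. In a round, draw a uniformly random translate $\Lambda$ of the lattice $d^{-1}\mathbb Z^d$. Let $u$ range over the finite set

$$
U=\{u\in\Lambda\cap3V:\ |u\cdot\hat y|\le15t\}.
$$

We encode $u$ by its lattice coordinates and give weight zero to points outside $U$. Let $m=30t\lambda$, and let $\mathrm{clip}$ denote truncation to $[-15t,15t]$. Call XOR-Max on the nonnegative weight

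$$
W(u,\tau_1,\dots,\tau_m)=d^{-d}\varphi(u)\prod_{i=1}^m\pi(\tau_i)\Big(1+\frac{\mathrm{clip}(u\cdot Y(\tau_i))-u\cdot\hat y}{30t}\Big).
$$

If it returns $\hat u$, replace $\hat y$ by $\hat y+\hat u/\lambda$. The rounds and the reference sample together cost $O(t\bar\lambda)$.

Put $c=\lambda(y-\hat y)$ at the start of a round. We will show that

$$
c\in2T\quad\Longrightarrow\quad\Pr(\hat u\notin c+T)\le36\delta^{1/4}. \tag{6}
$$

This implies the lemma. Initially $\|c\|\le1$, so $c\in2T$. After a successful round, the new error $(c-\hat u)/\lambda$ lies in $T/\lambda$, so the hypothesis holds again when $\lambda$ doubles. The final error lies in $\mathcal K/\bar\lambda$. There are at most $M$ rounds, and $36M\delta^{1/4}\le\gamma/2$ by the assumption on $t$.

**Step 4: proof of (6).** Summing $W$ over the trajectories gives

$$
\Psi(u)=d^{-d}\varphi(u)\Big(1+\frac{x(u)}m\Big)^m,\qquad x(u)=\lambda\big(\mathbb E_\pi\mathrm{clip}(u\cdot Y)-u\cdot\hat y\big).
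$$

For $u\in3V$, let $u_0$ be the point of $T$ nearest to $u-c$, and put $w=u-c-u_0$. Then $c+u_0\in3T$ and $w\in6V$. The definition of $T$, together with (5) applied to $w/6$, gives

$$
\begin{aligned}
\mathbb E_\pi(|u\cdot Y|-15t)_+
&\le\mathbb E_\pi(|(c+u_0)\cdot Y|-3t)_++\mathbb E_\pi(|w\cdot Y|-12t)_+\\
&\le(3+8t\|w\|^2)/M .
\end{aligned}
$$

Since $M\ge64t\lambda$, it follows that

$$
|x(u)-u\cdot c|\le\tfrac18+\tfrac18\,\mathrm{dist}(u-c,T)^2. \tag{7}
$$

Put $\Gamma=e^{\|c\|^2/2}$, so that $\varphi(u)e^{u\cdot c}=\Gamma\varphi(u-c)$.

*The bad answers have little weight.* Let $S$ be the set of answers with $u\notin c+T$. Averaging over $\Lambda$ turns lattice sums into integrals. By $(1+x/m)^m\le e^x$, (7), Cauchy–Schwarz and Maurey's inequality,

$$
\mathbb E_\Lambda W(S)\le\Gamma e^{1/8}\,\mathbb E\big[\mathbf 1\{G\notin T\}e^{\mathrm{dist}(G,T)^2/8}\big]\le2\Gamma\sqrt\delta. \tag{8}
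$$

*The total weight is large.* Let $u\in\Lambda\cap(c+T)$. Then $u\in3T$, so $|u\cdot y|\le6t$ and $|u\cdot c|\le6t^2d$. Hence $|u\cdot\hat y|\le6t+3$, and $u\in U$. Also $|x(u)|\le7t^2d$ and $m\ge60t^4d^2$. Using $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, we get

$$
(1+x(u)/m)^m\ge e^{u\cdot c-1/8-49/60},\qquad\text{so}\qquad\Psi(u)\ge e^{-1}\Gamma d^{-d}\varphi(u-c).
$$

A Riemann sum of mesh $1/d$ for the one-dimensional Gaussian density is at least $1-0.4/d$, because that density is unimodal with maximum below $0.4$. Therefore

$$
\sum_{u\in\Lambda}d^{-d}\varphi(u-c)\ge(1-0.4/d)^d\ge0.6 .
$$

The part of this sum outside $c+T$ has mean at most $\delta$, so it exceeds $0.1$ with probability at most $10\delta$. Outside that event, the total weight is at least $\Gamma/(2e)\ge\Gamma/6$.

Finally, apply Lemma 1(1), and apply Lemma 1(2) with $z=\Gamma/(12r)$. By (8),

$$
\Pr(\hat u\notin c+T)\le10\delta+2/r+24r\sqrt\delta .
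$$

Taking $r=\delta^{-1/4}$ proves (6). ∎

### A.4 Completing the Proof

*Proof (Theorem 1).* We treat the positive and negative parts of $\nu$ separately. It therefore suffices to prove (2) for $\nu\ge0$, with $\varepsilon/2$ in place of $\varepsilon$. Each subroutine below receives failure probability $\gamma/6$.

Compute $A$ by Lemma 2, and put $z=\sum\nu|X|_A\le d$. Let $\hat z=\mathrm{Count}(\nu|X|_A,\eta/2)$. If $\hat z=0$, then $z=0$ and we return $0$. Otherwise let $\pi=\nu|X|_A/z$ and $Y=Y_A$, so that $\sum\nu X=zA^{1/2}y$.

Take $t=\lceil C'\sqrt{\log(d/(\eta\gamma))}\rceil$, and let $\bar\lambda$ be the smallest number $2^J\lambda_0$, with $J\ge0$, that is at least $32td/\eta$. The condition on $t$ in Lemma 3 holds when $C'$ is a large absolute constant. Run that lemma and return $g=\hat zA^{1/2}\hat y$. The total cost is $O(t^2d/\eta+t^5d^3+d^3\ell^2)$, which is within the claimed bound.

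For the analysis, choose

$$
\mathcal K=\Big\{u:\ |v\cdot A^{1/2}u|\le8t\Big(\sum\nu|v\cdot X|+\rho\sqrt d\,\|v\|\Big)\text{ for all }v\Big\}.
$$

We check its Gaussian measure. The fixed-point equation gives

$$
v\cdot A_*^{1/2}G=\rho^2\,v\cdot A_*^{-1/2}G+\sum\nu\,(v\cdot X)(Y_{A_*}\cdot G).
$$

With $\Xi=\sum\nu|X|_{A_*}(|Y_{A_*}\cdot G|-t)_+$, this implies

$$
|v\cdot A_*^{1/2}G|\le\rho\|v\|\|G\|+t\sum\nu|v\cdot X|+\|A_*^{1/2}v\|\,\Xi .
$$

By (4), $\mathbb E\,\Xi\le de^{-t^2/2}$. So $\Xi\le1$ and $\|G\|\le t\sqrt d$, except with probability $3de^{-t^2/2}$. On this event, (4) bounds the right side by $2t(\sum\nu|v\cdot X|+\rho\sqrt d\|v\|)$ for all $v$. Since $A\preceq16A_*$, Anderson's inequality gives $\Pr(G\notin\mathcal K)\le3de^{-t^2/2}$, as required.

When all subroutines succeed, $\hat z\le2d$ and $\bar\lambda(y-\hat y)\in\mathcal K$. For $\|v\|\le2$, we conclude that

$$
\begin{aligned}
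\Big|v\cdot\Big(g-\sum\nu X\Big)\Big|
&\le\frac\eta2\sum\nu|v\cdot X|+\frac{16td}{\bar\lambda}\Big(\sum\nu|v\cdot X|+\varepsilon\Big)\\
&\le\eta\Big(\sum\nu|v\cdot X|+\frac\varepsilon2\Big).
\end{aligned}
$$

∎

## B Proof of Theorem 3

### B.1 The Procedure Cut

Apply Theorem 2 with $\alpha=\varepsilon/(72B)$. Answer a point $\theta_k\notin\Theta$ with $\theta_k-\theta_0$, which removes no point of $\Theta$. If an answer at a point of $\Theta$ is zero, put all weight on that point, and (3) holds.

Otherwise, fix $\theta\in\Theta$. The ball $\theta+\alpha(\Theta-\theta)\subseteq\Theta$ contains a point $\theta+\alpha(\theta'-\theta)$ that violates some cut, necessarily one made at a point $\theta_k\in\Theta$. Thus

$$
g_k\cdot(\theta_k-\theta)\le\alpha\,g_k\cdot(\theta'-\theta)\le36\alpha B=\varepsilon/2 .
$$

By the minimax theorem, some $\xi$ satisfies (3) with $\varepsilon/2$. We find one that satisfies (3) in polynomial time by minimizing the convex function $\sum_k\xi_kg_k\cdot(\theta_k-\theta_0)+\|\sum_k\xi_kg_k\|$ over the simplex, to accuracy $\varepsilon/2$.

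### B.2 Two Divergence Inequalities

**Lemma 4.** *For positive distributions $P,Q,S$ on $\Omega$,*

$$
\mathbb E_P|\log(P/Q)|\le\mathrm{KL}(P\|Q)+\sqrt{2\,\mathrm{KL}(P\|Q)}, \tag{9}
$$

$$
\sum|P-Q|\,\Big|\log\frac SQ\Big|\le2\big[\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)+\mathrm{KL}(P\|S)+\mathrm{KL}(Q\|S)\big]. \tag{10}
$$

*Proof.* Let $\psi(z)=e^z-1-z$, so that $\mathrm{KL}(P\|Q)=\sum P\,\psi(\log(Q/P))$. We have $\psi(z)\ge z^2/(2+|z|)$. For $z\ge0$ this is clear, and for $z=-a<0$ it is the inequality $e^{-a}\ge(2-a)/(2+a)$. It follows that $|z|\le\psi(z)+\sqrt{2\psi(z)}$, and Jensen's inequality gives (9).

For (10), work at one trajectory. Put $b=\max(P,Q)$, $r=|P-Q|/b\le1$ and $z=\log(S/b)$. Then $|\log(S/Q)|\le|z|+|\log(P/Q)|$, and

$$
|P-Q|\,|z|=br|z|\le2b\psi(z)+br^2/2 .
$$

Moreover, $br^2\le(P-Q)\log(P/Q)$ and $b\psi(z)\le P\psi(\log(S/P))+Q\psi(\log(S/Q))$. Summing over trajectories proves (10). ∎

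### B.3 Completing the Proof

*Proof (Theorem 3).* Write $\varepsilon$ for the accuracy after the division in step 1. It suffices to prove an error bound $C\varepsilon$ whenever $\varepsilon$ is below an absolute constant. Here $C$ denotes absolute constants that may change between lines.

Assume that all estimates succeed. Write $P_k=P_{\theta_k}$, $P_*=P_{\theta^*}$, $\Delta(\theta)=L(\theta)-OPT$ and $\Delta_k=\Delta(\theta_k)$. By (1), $q_k=a_kP_k$ with $|a_k-1|\le\eta$. Hence every weight passed to Moment meets the hypothesis of Theorem 1. By (2), every output of Moment has norm at most $9B$, so (3) holds in both runs.

We use the identity

$$
(\theta'-\theta)\cdot X=\log(P_{\theta'}/P_\theta)+\Delta(\theta')-\Delta(\theta). \tag{11}
$$

For $\theta\in\Theta$, put $s_\theta=(\theta-\theta^*)\cdot X$. First-order optimality gives $\mathbb E_{P_*}s_\theta\ge0$. So (11) and (9) imply

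$$
\mathrm{KL}(P_*\|P_\theta)\le\Delta(\theta),\qquad\mathbb E_{P_*}|s_\theta|\le2\Delta(\theta)+\sqrt{2\Delta(\theta)}. \tag{12}
$$

Since $|q_k-P_*|\le2|P_k-P_*|+\eta P_*$, we also get

$$
\sum|q_k-P_*|\,|s_\theta|\le2\sum|P_k-P_*|\,\Big|\log\frac{P_\theta}{P_*}\Big|+C\big(\Delta(\theta)+\eta^2\big). \tag{13}
$$

**The first run.** Fix any $\theta\in\Theta$. Let $H_k=\mathrm{KL}(P_k\|P_\theta)$ and $v=\theta_k-\theta$. By (2) and $|a_k-1|\le\eta$,

$$
|v\cdot(g_k-\nabla L(\theta_k))|\le3\eta\,\mathbb E_{P_k}|v\cdot X|+\varepsilon .
$$

Now use (11), (9), $3\eta\le1/4$ and $3\eta\sqrt{2H_k}\le H_k/4+18\eta^2$. This gives

$$
\begin{aligned}
g_k\cdot v&\ge H_k+\Delta_k-\Delta(\theta)-3\eta\big(H_k+\sqrt{2H_k}+\Delta_k+\Delta(\theta)\big)-\varepsilon\\
&\ge\tfrac12(H_k+\Delta_k)-\tfrac54\Delta(\theta)-18\eta^2-\varepsilon .
\end{aligned}
$$

Averaging with the weights $\xi_k$ and applying (3), we obtain

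$$
\sum_k\xi_k\big[\mathrm{KL}(P_k\|P_\theta)+\Delta_k\big]\le3\Delta(\theta)+40\eta^2\qquad(\theta\in\Theta). \tag{14}
$$

Apply (10) with $(P,Q,S)=(P_k,P_*,P_\theta)$ to the right side of (13), and average over $k$. The two divergences whose first argument is $P_k$ are bounded by (14), at $\theta^*$ and at $\theta$. The other two are at most $\Delta_k$ and $\Delta(\theta)$ by (12), and (14) bounds the average of $\Delta_k$. Therefore

$$
\sum|\nu-P_*|\,|s_\theta|\le C\big(\Delta(\theta)+\eta^2\big)\qquad(\theta\in\Theta). \tag{15}
$$

**The accurate estimate.** Let $e=\bar g-\sum\nu X$. By (2), (12) and (15), every $\theta\in\Theta$ satisfies

$$
|e\cdot(\theta-\theta^*)|\le C\sqrt\varepsilon\,\big(\sqrt{\Delta(\theta)}+\Delta(\theta)+\eta^2\big)\le\tfrac14\Delta(\theta)+C\varepsilon. \tag{16}
$$

The last step uses the AM–GM inequality, the smallness of $\varepsilon$, and $\eta^2\le\sqrt\varepsilon$.

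**The second run.** Now let $k$ index the second run, and put

$$
\Gamma_k=\nabla L(\theta_k)\cdot(\theta_k-\theta^*)=\mathrm{KL}(P_k\|P_*)+\Delta_k\ge\Delta_k .
$$

At $\theta=\theta_k$, the sum on the right of (13) equals $\mathrm{KL}(P_k\|P_*)+\mathrm{KL}(P_*\|P_k)$. By (12), this is at most $\Gamma_k$. Combining (13) with (15) gives

$$
\sum|q_k-\nu|\,|s_{\theta_k}|\le C(\Gamma_k+\eta^2).
$$

The answer $g_k$ equals $a_k\nabla L(\theta_k)+e$ plus the error of Moment$(q_k-\nu,\eta)$. By (2), (16) and $\eta^3=\varepsilon$,

$$
g_k\cdot(\theta_k-\theta^*)\ge(1-\eta)\Gamma_k-\tfrac14\Gamma_k-C\eta(\Gamma_k+\eta^2)-C\varepsilon\ge\tfrac12\Delta_k-C\varepsilon .
$$

Applying (3) at $\theta^*$ and using convexity, we get $\Delta(\bar\theta)\le\sum_k\xi_k\Delta_k\le C\varepsilon$.

**Cost.** Every call uses fresh randomness, so a union bound gives total failure probability at most $\gamma$. Step 4 costs $O\big(d\varepsilon^{-1/2}\log\frac d{\varepsilon\gamma}+d^3\ell^3\big)$. Each of the other $O(d\ell)$ calls has failure probability of order $\gamma/(d\ell)$ and costs $O(d\ell/\eta+d^3\ell^3)$. Their total is $O(d^2\ell^2\varepsilon^{-1/3}+d^4\ell^4)$. Finally,

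$$
d^2\ell^2\varepsilon^{-1/3}=(d\varepsilon^{-1/2})^{2/3}(d^4\ell^6)^{1/3}\le d\varepsilon^{-1/2}+d^4\ell^6 .
$$

This gives the stated bound. ∎

## C Proof of Theorem 4

*Proof.* **The instances.** Let $k=\lfloor1/(23\sqrt\varepsilon)\rfloor\ge4$ and $\beta=\frac12\log(1+1/k)\ge1/(4k)$. We may assume $N\ge1$, since the argument below also shows that a learner with no observations succeeds with probability at most $1/2$.

Take deterministic dynamics, so that $D\equiv1$. One trajectory has feature vector $0$. It is always valid and is the only demonstration. For each $i\le d$ and $s\in\{\pm1\}$, there is also a class $(i,s)$ of $N(k+1)$ trajectories with feature vector $se_i$.

Draw $v$ uniformly from $\{\pm1\}^d$. For each $i$, the valid set $\Omega_v$ contains all of class $(i,-v_i)$ and a uniformly random subset of size $Nk$ of class $(i,v_i)$. Then

$$
Z_\theta=1+2N\sqrt{k(k+1)}\sum_{i=1}^d\cosh(v_i\theta_i-\beta).
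$$

The global minimizer is $\beta v$, whose norm is at most $\sqrt d$. If $v_i\theta_i\le0$ for at least $d/4$ coordinates, then

$$
L(\theta)-OPT\ge\log(1+\beta^2/16)\ge\frac1{512k^2}>\varepsilon .
$$

Let $E$ be the event that the output $\hat\theta$ has $v_i\hat\theta_i>0$ for more than $3d/4$ coordinates. When the learner runs on $\Omega_v$, we therefore have $\Pr(E)\ge3/4$.

Obtain $\Omega_0$ from $\Omega_v$ by deleting $N$ uniformly random members of each full class. Every class of $\Omega_0$ is then a uniform subset of size $Nk$, so $\Omega_0$ is independent of $v$. When the learner runs on $\Omega_0$, symmetry and Hoeffding's inequality give

$$
\Pr(E)\le q:=\min\{1/2,\,e^{-d/8}\}.
$$

Note that $\log\frac9{16q}\ge d/50$ for all $d\ge1$.

**Part (a).** Let the solver maximize exactly and break ties in a fixed order. Run the learner on $\Omega_v$ and on $\Omega_0$ with the same random choices. A maximizer remains the maximizer when other trajectories are removed. So the two runs coincide if none of the at most $N$ trajectories returned on $\Omega_v$ is deleted.

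Condition on $v$, $\Omega_v$ and the run on $\Omega_v$, and inspect the returned trajectories one at a time. Given that the earlier ones survive, each is deleted with probability at most $N/(N(k+1)-N)=1/k$. Hence

$$
q\ge\tfrac34(1-1/k)^N\ge\tfrac34e^{-2N/k},
$$

and so $N\ge kd/100$.

**Part (b).** For every $\theta$, the ratio between the feature distributions under $\Omega_v$ and $\Omega_0$ lies in $[1-1/k,1+1/k]$. Under $\Omega_0$ this ratio has mean one, so its second moment is at most $1+1/k^2$. By successive conditioning, the likelihood ratio of the whole run has second moment at most $e^{N/k^2}$. Cauchy–Schwarz gives $(3/4)^2\le qe^{N/k^2}$, and so $N\ge k^2d/50$.

Since $k\ge1/(46\sqrt\varepsilon)$, both claims follow. ∎
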